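# How Long Must One Wait for an Unbiased Monte Carlo Estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased Monte Carlo algorithm is usually parallelized by starting about $\epsilon^{-2}$ replications and waiting for the slowest. Wang, Blanchet and Glynn (2024) bounded the completion time of this rule through the tail of the running time $C$. We determine the optimal expected completion time over all adaptive schedulers, up to absolute constants, for every running time distribution, number of processors $m$ and bias tolerance. If the output has $q\ge2$ moments and $s=q/(2q-2)$, the optimum under exact unbiasedness is of order
$$\frac{\|C\|_s}{m\epsilon^2}+\Big\|\max_{i\le\lceil\epsilon^{-2s}\rceil}C_i\Big\|_s .$$
Waiting for every replication is therefore minimax optimal when $q=2$, whereas each of the earlier tail bounds improves when $q>2$. For bounded outputs the polynomial exponents are halved. The optimum can be approached, but not attained, without knowing the distribution of $C$. For multilevel Monte Carlo, we show that exact unbiasedness is compatible with the best completion time of any biased method, and that this can require coordination between processors.

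## 1 Introduction

Unbiased versions of multilevel Monte Carlo (MLMC) (McLeish 2011; Rhee and Glynn 2015; Vihola 2018) and Markov chain Monte Carlo (MCMC) (Glynn and Rhee 2014; Jacob et al. 2020) are attractive on parallel machines because their replications can be averaged. Their running times, however, are random and correlated with their outputs. Discarding slow replications creates bias, while waiting for them delays the answer (Glynn and Heidelberger 1991).

Wang, Blanchet and Glynn (2024), referred to below as WBG, quantified this delay. Their Theorems 1 and 2 show that an unbiased algorithm with finite variance and finite expected running time reaches mean squared error (MSE) $\epsilon^2$ at total cost $O(\epsilon^{-2})$. With enough processors, its completion time is the expected maximum of order $\epsilon^{-2}$ running times. This analysis concerns one way of using the processors. A user could also abort some replications and reweight others, so a comparison of biased and unbiased methods needs lower bounds covering all such strategies.

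Our main contribution, Theorem 1, gives matching upper and lower bounds. They depend on the number $q\in[2,\infty]$ of moments of the output through $s=q/(2q-2)$, which decreases from $1$ at $q=2$ to $1/2$ at $q=\infty$. The table lists consequences for exactly unbiased estimation with sufficiently many processors.

| Setting | WBG | This paper |
|---|---|---|
| $\mathbb EC^p<\infty$, $p\ge1$ | $o(\epsilon^{-2/p})$ | $o(\epsilon^{-2s/p})$, optimal exponent |
| Exponential tail with scale $\nu$ | $2\nu\log(1/\epsilon)+O(1)$ | $2s\nu\log(1/\epsilon)+O(1)$, optimal constant |
| Sub-Gaussian running time | $2\sigma\sqrt{\log(1/\epsilon)}+O(1)$ | $2\sigma\sqrt{s\log(1/\epsilon)}+O(1)$ |
| Total cost $O(\epsilon^{-2})$ | if $\mathbb EC<\infty$ | if and only if $\mathbb EC^s<\infty$ |

To see where $s$ comes from, note that the slowest fraction $u$ of the replications contributes at most order $u^{1/(2s)}$ to the mean. Beyond the quantile $u=\epsilon^{2s}$, it is enough to follow a replication occasionally and give it a large weight.

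For MLMC with weak, variance and cost rates $\alpha,\beta,\gamma$, WBG obtain completion time about $\epsilon^{-4\gamma/(\beta+\gamma)}$ without bias, and the smaller $O(\epsilon^{-\gamma/\alpha})$ with bias. Under the same assumptions, we prove that $\epsilon^{-\gamma/\alpha}$ is optimal and is attained without bias. If processors act independently, the unbiased optimum is instead $\epsilon^{-2\gamma/\beta}$.

For MCMC, our results reduce the leading constant for geometric meeting times and the exponent for polynomial ones. They complement Papp and Power (2026), who bound the variance and running time of a tuned coupled estimator under contractivity.

Several ingredients are classical. Random termination with reweighting is Russian roulette (Kahn 1956). Its optimization for particular estimators is studied by Rhee and Glynn (2015) and Cui et al. (2018). Chen et al. (2018) solve a related worst-case budget problem for bounded survey data correlated with their costs. Theorem 2 uses the nonresponse subsampling of Hansen and Hurwitz (1946). Lemma 1 is an adaptive form, allowing bias, of the bound of Godambe and Joshi (1965). Its orthogonality argument is familiar from decision trees (O'Donnell and Servedio 2007). To our knowledge, the optimal completion times and the threshold in Theorem 3 are new.

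Section 2 sets up the model and proves the general results. Sections 3 and 4 treat MLMC and MCMC, and Section 5 discusses limitations.

## 2 Optimal cost under different metrics

### 2.1 Problem formulation

A run of an algorithm $\mathcal A$ takes $C\in\{1,2,\dots\}$ steps and then outputs a real number $X$. The target is $\mu=\mathbb EX$. Different runs are i.i.d., but $X$ and $C$ may be dependent. Write $M_k$ for the maximum of $k$ independent copies of $C$, and $\|Y\|_a=(\mathbb E|Y|^a)^{1/a}$, also for $a<1$.

**Definition 1 (Scheduler).** At each tick, a scheduler with $m$ processors advances at most $m$ distinct runs by one step each. It may start, pause or abandon runs. It learns which runs have finished and sees their outputs. Its decisions may depend on all past observations and on an independent random seed. After an almost surely finite number $T$ of ticks, it returns an estimate $Z$. We call $T$ the *completion time*, and the number $W\le mT$ of executed steps the *total cost*.

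**Example 1.** The rule of WBG averages $n$ complete runs. For $m\ge n$ it has $T=M_n$.

**Example 2** (Brent 1974). Suppose a plan takes $D$ ticks with unlimited processors. A tick containing $w$ steps can be executed in $\lceil w/m\rceil$ ticks on $m$ processors, so
$$T\le D+W/m. \tag{1}$$

Fix $q\in[2,\infty]$ and define $s\in[1/2,1]$ by
$$1/s+2/q=2 .$$
Let $\mathcal P(F,q)$ consist of the laws of $(X,C)$ with $C\sim F$ and $\|X-\mu\|_q\le1$. Any other bound on this norm is handled by rescaling.

**Definition 2 (Optimal completion time).** For $0\le b\le\epsilon$, a scheduler is *admissible* if
$$\mathbb E(Z-\mu)^2\le\epsilon^2\quad\text{and}\quad|\mathbb EZ-\mu|\le b$$
for every law in $\mathcal P(F,q)$. Let $T^*(\epsilon,b,m)$ be the infimum of $\sup_{\mathcal P(F,q)}\mathbb ET$ over admissible schedulers, which may depend on $F$.

Thus $b=0$ requires exact unbiasedness, while $b=\epsilon$ constrains only the MSE. We use the upper quantile function
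$$Q(u)=\min\{t\in\{1,2,\dots\}:\mathbb P(C>t)\le u\}\quad(u>0),\qquad Q(0)=\infty .$$
If $U$ is uniform on $(0,1]$, then $Q(U)\sim F$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

### 2.2 Analysis of optimal schedulers

Put $k=\lceil\epsilon^{-2s}\rceil$ and
$$\Phi(\tau)=\frac{\|C\wedge\tau\|_s}{m\epsilon^2}+\|M_k\wedge\tau\|_s .$$

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $F$ be any distribution on the positive integers, and let $q\in[2,\infty]$, $m\ge1$, $0<\epsilon\le1/16$ and $0\le b\le\epsilon$. Set $\tau_-=Q((16b)^{2s})$ and $\tau_+=Q((b/3)^{2s})$. Then*
$$K^{-1}\Phi(\tau_-)\le T^*(\epsilon,b,m)\le K\Phi(\tau_+).$$
*In particular, with infinite values allowed,*
$$T^*(\epsilon,0,m)\asymp\frac{\|C\|_s}{m\epsilon^2}+\|M_k\|_s. \tag{2}$$
*The scheduler giving the upper bound also has $\mathbb EW\le K\epsilon^{-2}\|C\wedge\tau_+\|_s$. Every admissible scheduler has $\sup_{\mathcal P(F,q)}\mathbb EW\ge K^{-1}\epsilon^{-2}\|C\wedge\tau_-\|_s$.*

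For $q=2$ and $m\ge\epsilon^{-2}$, formula (2) reduces to the expected maximum in Theorem 1 of WBG. For bounded outputs and the same $m$, it becomes $(\mathbb E\sqrt{M_{\lceil1/\epsilon\rceil}})^2$.

Both halves of the proof use a quantile form of $\Phi$. For a given $\tau$, let
$$R=Q\wedge\tau,\qquad S(u)=\int_0^uR(x)^s\,dx,\qquad\delta=\epsilon^{2s}.$$
For $p\in[0,1]$ we have
$$(1-e^{-1})\min\{1,kp\}\le1-(1-p)^k\le\min\{1,kp\}. \tag{3}$$
Take $p=\mathbb P((C\wedge\tau)^s>y)$ and integrate over $y>0$. This gives $\mathbb E(M_k\wedge\tau)^s\asymp kS(1/k)$. Now $S(u)$ is nondecreasing, $S(u)/u$ is nonincreasing, and $\delta/2\le1/k\le\delta$. Hence, with absolute constants,
$$\|C\wedge\tau\|_s=S(1)^{1/s},\qquad\|M_k\wedge\tau\|_s\asymp\epsilon^{-2}S(\delta)^{1/s}. \tag{4}$$

#### 2.2.1 The upper bound

Take $\tau=\tau_+$. We may assume $S(1)<\infty$. Set $\tau_0=0$, $\tau_1=Q(\delta)$ and $\tau_2=\tau_+\ge\tau_1$, and write $S_1=S(1)$ and $S_2=S(\delta)$.

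**Algorithm 1 (Roulette with two groups).**

1. Start runs one after another, aborting each after $Q(1/2)$ steps, until one finishes. Call its output $X_0$.
2. For $j=1,2$, start $n_j=\lceil36\epsilon^{-2}S_j^{1/s-1}\rceil$ new runs, all in parallel. Give each run in group $j$ an independent deadline $H\le\tau_j$, with $\mathbb P(H\ge t)=t^{s-1}$ for integers $1\le t\le\tau_j$. Abort it if it is unfinished after $H$ steps.
3. Return
$$Z=X_0+\sum_{j=1}^2\frac1{n_j}\sum_{i=1}^{n_j}(X_{ji}-X_0)\,C_{ji}^{1-s}\,\mathbf 1\{\tau_{j-1}<C_{ji}\le H_{ji}\}.$$

*Proof of the upper bounds in Theorem 1.* Each attempt in step 1 succeeds with probability at least $1/2$, so $\mathbb E(X_0-\mu)^2\le2$. Thus $\rho=1+|X_0-\mu|$ satisfies $\mathbb E\rho^2\le6$ and $\mathbb E\rho\le3$.

Condition on $X_0$, and put $Y=X-X_0$ and $E_j=\{\tau_{j-1}<C\le\tau_j\}$. Then $\|Y\|_q\le\rho$. Also $\mathbb E[C^s;E_j]\le S_j$, because $Q(U)>\tau_1$ implies $U<\delta$. A summand in group $j$ has mean $\mathbb E[Y;E_j]$. Since $1-2/q=(1-s)/s$, Hölder's inequality bounds its second moment by
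$$\mathbb E[Y^2C^{1-s};E_j]\le\rho^2S_j^{1/s-1}.$$
The conditional variance of $Z$ is therefore at most $\rho^2\epsilon^2/18$. Its conditional bias has absolute value
$$|\mathbb E[Y;C>\tau_+]|\le\rho\,\mathbb P(C>\tau_+)^{1/(2s)}\le\rho b/3 .$$
Averaging over $X_0$ gives bias at most $b$ and MSE at most $6(\epsilon^2/18+b^2/9)\le\epsilon^2$.

We turn to the costs. Since $\delta\tau_1^s\le S_2$, we have $\tau_1\le\epsilon^{-2}S_2^{1/s}$. Step 1 takes at most $2\tau_1$ steps in expectation. Since $S_j\ge\delta$, we have $\epsilon^{-2}S_j^{1/s-1}\ge1$, and so $n_j\le37\epsilon^{-2}S_j^{1/s-1}$.

The inequality $\sum_{t=1}^ct^{s-1}\le2c^s$ shows that each run in step 2 has expected cost at most $2S_1$. It also shows that a run in group 2 executes, in expectation, at most $2S_2$ steps after its first $\tau_1$. With unlimited processors, step 2 lasts at most $\tau_1$ ticks plus the total number of these late steps. Therefore
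$$\mathbb EW\le2\tau_1+2(n_1+n_2)S_1\le150\epsilon^{-2}S_1^{1/s},\qquad
\mathbb ED\le3\tau_1+2n_2S_2\le77\epsilon^{-2}S_2^{1/s}.$$
Equations (1) and (4) finish the proof. ∎

#### 2.2.2 The lower bound

We hide independent signs in different parts of the running time distribution. Let $C$ be a function of a uniform variable $U$, with $C\sim F$. Choose disjoint intervals $I_1,\dots,I_J\subset(0,1]$, called *cells*. Choose also a function $\phi\ge0$ that is constant on each cell, vanishes elsewhere, and satisfies $\|\phi\|_q\le1/2$.

For $\eta\in\{-1,1\}^J$, set $X=\eta_j\phi(U)$ when $U\in I_j$, and $X=0$ outside the cells. These laws belong to $\mathcal P(F,q)$, and their means are
$$\mu_\eta=\sum_jw_j\eta_j,\qquad w_j=\int_{I_j}\phi .$$
Draw $\eta$ uniformly, once for the whole execution. Let $A_j$ be the event that the scheduler finishes a run with $U\in I_j$. Write $G_j=\mathbb P(A_j)$, and let $|w|$ be the Euclidean norm of $w$.

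**Lemma 1.** *For every admissible scheduler and all $d_1,\dots,d_J\ge0$,*
$$\sum_jw_j\sqrt{d_j}\le b\Big(\sum_jd_j\Big)^{1/2}+(\epsilon+|w|)\Big(\sum_jd_jG_j\Big)^{1/2}.$$

*Proof.* Number the runs in order of launch, and fix their variables $U$ and the scheduler's seed. The execution is then a function of $\eta$. If $A_j$ fails, flipping $\eta_j$ leaves the execution unchanged. Hence $\mathbb E[Z\eta_j\mathbf 1_{A_j^c}]=0$.

Order the finished runs by finishing tick, breaking ties by their numbers. For $i\ne j$, let $B_{ij}$ be the event that both cells appear in this list and $I_i$ appears first. Flipping $\eta_j$ does not affect the list of cells up to and including the first appearance of $I_j$. It therefore preserves $B_{ij}$, and $\mathbb E[\eta_i\eta_j\mathbf 1_{B_{ij}}]=0$. As $A_i\cap A_j$ is the disjoint union of $B_{ij}$ and $B_{ji}$, the variables $\eta_j\mathbf 1_{A_j}$ are orthogonal.

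Put $\Gamma=\sum_j\sqrt{d_j}\,\eta_j$ and $\Gamma'=\sum_j\sqrt{d_j}\,\eta_j\mathbf 1_{A_j}$. Then
$$\sum_jw_j\sqrt{d_j}=\mathbb E[\mu_\eta\Gamma]=\mathbb E[(\mu_\eta-Z)\Gamma]+\mathbb E[Z\Gamma']\le b\|\Gamma\|_2+\|Z\|_2\|\Gamma'\|_2,$$
where the first term was bounded by conditioning on $\eta$. Finally, $\|Z\|_2\le\epsilon+\|\mu_\eta\|_2=\epsilon+|w|$. ∎

*Proof of the lower bounds in Theorem 1.* An unbiased admissible scheduler is admissible for every $b\in(0,\epsilon]$. By monotone convergence, it suffices to treat $b>0$. It also suffices to bound costs averaged over $\eta$. Take $C=Q(U)$, $\theta=(16b)^{2s}$ and $\tau=\tau_-=Q(\theta)$.

*A common construction.* Given $u_0\in[\theta,1]$, let $u_l=2^{-l}u_0$, and let $L$ be the first index with $u_L\le\theta$. For $0\le l\le L$, define
$$B_l=(u_l/2,u_l],\qquad p_l=u_l/2,\qquad t_l=R(u_l).$$
A run with $U\in B_l$ takes at least $t_l$ steps. We have $p_l\ge\theta/4$. Moreover, $R\le t_{l+1}$ on $B_l$ for $l<L$, and $R=t_L$ on $(0,u_L]$. It follows that
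$$p_l^{1/s}\ge16b^2,\qquad S(u_0)\le4\sum_{l=0}^Lp_lt_l^s. \tag{5}$$

For weights $d_l\ge0$, not all zero, put $\Psi=\sum_lp_ld_l^s$ and
$$\phi=\tfrac12\Psi^{-1/q}\sum_ld_l^{\,s-1/2}\mathbf 1_{B_l},\qquad\text{with }0^0=1.$$
Then $\|\phi\|_q=1/2$. For finite $q$ this follows from $(s-1/2)q=s$, and for $q=\infty$ it is immediate.

Partition each $B_l$ into cells, each carrying weight $d_l$. The left side of Lemma 1 equals $\frac12\Psi^{1/(2s)}$. Consequently, if
$$\sum_{\text{cells}}d\le\frac{\Psi^{1/s}}{16b^2}\qquad\text{and}\qquad|w|\le8\epsilon, \tag{6}$$
then
$$\sum_{\text{cells}}dG\ge\frac{\Psi^{1/s}}{(36\epsilon)^2}. \tag{7}$$
We apply this twice.

*Total cost.* Take $u_0=1$ and $d_l=t_l$. Divide $B_l$ into $\lfloor x_l\rfloor$ equal cells, where
$$x_l=\frac{p_lt_l^{s-1}\Psi^{1/s-1}}{16b^2}.$$
Since $\Psi\ge p_lt_l^s$, (5) gives $x_l\ge1$, and so $\lfloor x_l\rfloor\ge x_l/2$. The first condition in (6) holds because $\sum_lx_lt_l=\Psi^{1/s}/(16b^2)$. The second holds because
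$$|w|^2\le\sum_l\frac{p_l^2t_l^{2s-1}\Psi^{-2/q}}{2x_l}=8b^2\Psi^{2-2/q-1/s}=8b^2 .$$
Different cells require different runs, so the left side of (7) is at most $\mathbb EW$. By (5),
$$m\,\mathbb ET\ge\mathbb EW\gtrsim\epsilon^{-2}S(1)^{1/s}.$$

*Longest run.* Take $u_0=(16\epsilon)^{2s}$, use each $B_l$ as a single cell, and set $d_l=t_l-t_{l-1}$ with $t_{-1}=0$. Since $t_l^s\le\sum_{j\le l}d_j^s$,
$$p_Lt_L^s\le\Psi,\qquad\sum_lp_lt_l^s\le2\Psi .$$
The first inequality and (5) give $\sum_ld_l=t_L\le\Psi^{1/s}/(16b^2)$. Hölder's inequality gives $|w|\le\int\phi\le\frac12u_0^{1/(2s)}=8\epsilon$. Thus (6) holds.

Because $A_l\subset\{T\ge t_l\}$ and $\sum_ld_l\mathbf 1\{T\ge t_l\}\le T$, the left side of (7) is at most $\mathbb ET$. Also $\Psi\ge S(u_0)/8\ge S(\delta)/8$. Hence
$$\mathbb ET\gtrsim\epsilon^{-2}S(\delta)^{1/s}.$$
The supremum of $\mathbb ET$ over $\mathcal P(F,q)$ obeys both bounds, and (4) completes the proof. ∎

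### 2.3 Comparison with biased schedulers

Theorem 1 determines when insisting on unbiasedness costs time.

**Corollary 1.** *For $0<\epsilon\le1/16$, we have $T^*(\epsilon,0,m)<\infty$ if and only if $\mathbb EC^s<\infty$. If $\mathbb P(C>t)\asymp t^{-p}$, the optimal completion times have the following orders as $\epsilon\to0$, uniformly in $m$.*

| Tail | Unbiased ($b=0$) | Unrestricted ($b=\epsilon$) |
|---|---|---|
| $p>s$ | $\epsilon^{-2}/m+\epsilon^{-2s/p}$ | $\epsilon^{-2}/m+\epsilon^{-2s/p}$ |
| $p=s$ | $\infty$ | $\epsilon^{-2}\log^{1/s}(1/\epsilon)/m+\epsilon^{-2}$ |
| $0<p<s$ | $\infty$ | $\epsilon^{-2s/p}$ |

*Proof.* The first claim follows from (2) and $\mathbb EM_k^s\le k\,\mathbb EC^s$. For the table, insert $Q(u)\asymp u^{-1/p}$ into (4). When $b=\epsilon$, both $\tau_-$ and $\tau_+$ are of order $\epsilon^{-2s/p}$. ∎

**Remark 1.** Both optima can be finite and still differ in order. If $\mathbb P(C>t)\asymp t^{-s}(\log t)^{-2}$ and $m\ge\epsilon^{-2}$, the same calculation gives $\epsilon^{-2}\log^{-1/s}(1/\epsilon)$ without bias and $\epsilon^{-2}\log^{-2/s}(1/\epsilon)$ with bias.

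### 2.4 Analysis when the running time distribution is unknown

Algorithm 1 uses $F$, whereas the rule of WBG does not. The first three rows of the introductory table can also be obtained without $F$.

**Algorithm 2 (Keep one slow run).** Start $n$ runs together and wait for the fastest $n-r$, breaking ties by index. Choose one of the other $r$ runs uniformly, say run $J$. Finish it, abort the rest, and return
$$Z=\frac1n\Big(\sum_{i\text{ fast}}X_i+rX_J\Big).$$

**Theorem 2.** *Suppose $\|X-\mu\|_q\le1$ and $\epsilon\le1$. Take $n=\lceil2\epsilon^{-2}\rceil\le m$ and $r=\lfloor n^{1-s}\rfloor$, and put $\kappa=n/r\asymp\epsilon^{-2s}$. Algorithm 2 is unbiased, has variance at most $\epsilon^2$, and has $\mathbb EW\le n\,\mathbb EC$. Moreover:*

- *If $\mathbb EC^p<\infty$ for some $p\ge1$, then $\mathbb ET=o(\epsilon^{-2s/p})$.*
- *If $\mathbb P(C>c+t)\le e^{-t/\nu}$ for all $t\ge0$, then $\mathbb ET\le c+\nu(\log\kappa+1)$.*
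- *If $\mathbb Ee^{\lambda(C-\mathbb EC)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$, then $\mathbb ET\le\mathbb EC+\sigma\sqrt{2\log\kappa}$.*

*Proof.* Clearly $W\le\sum_iC_i$ and $T=C_J$. Given all $n$ pairs $(X_i,C_i)$, each index is chosen with probability at most $1/r$. Hence
$$\mathbb Eg(X_J,C_J)\le\kappa\,\mathbb Eg(X,C)\qquad\text{for all }g\ge0. \tag{8}$$
The conditional mean of $Z$ is the average of all $n$ outputs, so $Z$ is unbiased and
$$\operatorname{Var}Z\le\frac{\operatorname{Var}X}{n}+\frac{\mathbb E(X_J-\mu)^2}{\kappa^2}. \tag{9}$$
By (8), $\|X_J-\mu\|_q\le\kappa^{1/q}$. The last term of (9) is therefore at most $\kappa^{-1/s}\le1/n$, which proves the variance bound.

For the first item, (8) gives $\mathbb EC_J\le x+(\kappa\,\mathbb E[C^p;C>x])^{1/p}$ for every $x>0$. Divide by $\kappa^{1/p}$, let $\kappa\to\infty$, and then let $x\to\infty$. For the second, integrate $\mathbb P(C_J>c+t)\le\min\{1,\kappa e^{-t/\nu}\}$. For the third, Jensen's inequality and (8) give $\lambda(\mathbb EC_J-\mathbb EC)\le\log\kappa+\lambda^2\sigma^2/2$, and we optimize over $\lambda$. ∎

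**Remark 2.** The exponent $2s/p$ is optimal, by Corollary 1 applied to tail exponents slightly above $p$. The constant $2s\nu$ is also optimal, even with bias. Let $\mathbb P(C>t)=e^{-t/\nu}$ at integers $t\ge0$. In the construction preceding Lemma 1, take $C=Q(U)$ and one cell $(0,u]$, with $w_1=u^{1/(2s)}/2$. Off $A_1$, flipping the sign does not change $Z$, so $\epsilon^2\ge w_1^2(1-G_1)$. Choosing $u=(\epsilon\log(1/\epsilon))^{2s}$ gives
$$\mathbb ET\ge G_1Q(u)\ge(2s\nu-o(1))\log(1/\epsilon).$$

**Remark 3.** A fixed algorithm can benefit even if only its variance is finite. The truncation used for the first item gives $\mathbb E(X_J-\mu)^2=o(\kappa)$ as $\kappa\to\infty$. By (9), if $r\to\infty$ slowly enough, then $\operatorname{Var}Z=(\operatorname{Var}X+o(1))/n$. When $\mathbb P(C>t)\asymp t^{-p}$ with $p>1$, (8) then gives $\mathbb ET\lesssim(n/r)^{1/p}=o(\mathbb EM_n)$. Theorem 1 shows that this gain cannot be uniform over $\mathcal P(F,2)$.

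It remains to ask how much of the full formula (2) can be achieved without knowing $F$. For $q=2$, waiting for all runs achieves it, by (1). For $q>2$, there is a sharp threshold.

**Theorem 3.** *Let $q\in(2,\infty]$, $\epsilon\le1$ and $k=\lceil\epsilon^{-2s}\rceil$.*

*(a) For every $a\in(s,1)$, there is a scheduler depending only on $(a,q,\epsilon,m)$ that, for every law with $\|X-\mu\|_q\le1$, is unbiased, has variance at most $\epsilon^2$, and satisfies*
$$\mathbb ET\le K_{a,q}\Big(\frac{\|C\|_a}{m\epsilon^2}+\|M_k\|_a\Big).$$

*(b) No scheduler has these properties with $a=s$, even if the constant may depend on $\epsilon$ and $m$.*

*Proof of (a).* A *race of size $j\ge3$* starts $j$ runs together and stops once at least $j-2$ have finished. It reports the output $Y_j$ of the third slowest run, breaking ties by independent uniform labels $V$. This requires no knowledge of $F$.

For the analysis, put $\bar F(t)=\mathbb P(C>t)$ and attach to each run the uniform variable $U=\bar F(C)+V(\bar F(C-1)-\bar F(C))$. The reported run has the third smallest $U$. Hence
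$$\mathbb Eg(Y_j)=\mathbb E[g(X)f_j(U)],\qquad f_j(u)=j\binom{j-1}2u^2(1-u)^{j-3}\le j .$$
With $\pi_j=2/(j(j-1))$, the negative binomial series gives
$$\sum_{j\ge3}\pi_jf_j(u)=u^2\sum_{j\ge3}(j-2)(1-u)^{j-3}=1. \tag{10}$$
Thus a mixture of race reports has exactly the law of $X$. We apply importance sampling to the race size.

Let $\zeta=1/s-1/a\in(0,1)$, and define
$$h_j=\big(\min\{j,\max(j/k,k/j)\}\big)^\zeta,\qquad\lambda_j=\frac{216}{\zeta\epsilon^2}\,j^{-1-1/s}h_j .$$
Draw independent $N_j\sim\mathrm{Poisson}(\lambda_j)$, and start $N_j$ independent races of size $j$, all in parallel. Their total number is finite because $\sum_j\lambda_j<\infty$. Start one more race of size 3, with report $X_0$, and return
$$Z=X_0+\sum_{j\ge3}\frac{\pi_j}{\lambda_j}\sum_{i=1}^{N_j}(Y_{ji}-X_0).$$
By (10) and Fubini's theorem, $\mathbb E[Z\mid X_0]=\mu$.

Put $\rho=1+|X_0-\mu|$. The bound $f_j\le j$ gives $\mathbb E\rho^2\le8$ and $\mathbb E[(Y_j-X_0)^2\mid X_0]\le j^{2/q}\rho^2$. Since $1/h_j\le j^{-\zeta}+\min(j/k,k/j)^\zeta$, comparison with integrals gives $\sum_{j\ge3}1/(jh_j)\le3/\zeta$. The compound Poisson variance formula and $\pi_j\le3/j^2$ now yield
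$$\operatorname{Var}Z\le8\sum_{j\ge3}\frac{\pi_j^2j^{2/q}}{\lambda_j}\le\frac{72\zeta\epsilon^2}{216}\sum_{j\ge3}\frac1{jh_j}\le\epsilon^2 .$$

For the costs, fix an integer $t\ge0$ and let $u=\bar F(t)$. A race of size $j$ contains $B\sim\mathrm{Bin}(j,u)$ runs longer than $t$. It executes $B\mathbf 1\{B\ge3\}$ steps at tick $t+1$, and
$$\mathbb P(B\ge3)\le\min\{1,(ju)^3\},\qquad\mathbb E[B;B\ge3]\le\min\{ju,(ju)^3\}.$$
We have $\lambda_j\lesssim\epsilon^{-2}j^{-1-1/a}$ and $1<1/a<2$. Splitting the sum over $j$ at $1/u$ shows that the expected number of steps at this tick is $\lesssim\epsilon^{-2}u^{1/a}$.

Since $\epsilon^{-2}\le k^{1/s}$ and $1/s+\zeta<3$, the expected number of active races is at most a constant times
$$\sum_{j\le k}\frac1j\Big(\frac kj\Big)^{1/s+\zeta}(ju)^3+\sum_{j>k}\frac1j\Big(\frac kj\Big)^{1/a}\min\{1,(ju)^3\}\lesssim(ku)^3+(ku)^{1/a}.$$
The extra race obeys the same bounds. By (3), $\mathbb P(D>t)\lesssim\min\{1,ku\}^{1/a}\lesssim\mathbb P(M_k>t)^{1/a}$.

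Finally, for a nonnegative integer variable $Y$, Minkowski's inequality in $\ell^{1/a}$ gives
$$\Big(\sum_{t\ge0}\mathbb P(Y>t)^{1/a}\Big)^a\le\mathbb E\Big(\sum_{t\ge0}\mathbf 1\{Y>t\}\Big)^a=\mathbb EY^a .$$
Summing over $t$ yields $\mathbb EW\lesssim\epsilon^{-2}\|C\|_a$ and $\mathbb ED\lesssim\|M_k\|_a$. Apply (1). ∎

*Proof of (b).* Suppose such a scheduler exists. Since $\|M_k\|_s\le k^{1/s}\|C\|_s$ and $W\le mT$, it satisfies $\mathbb EW\le K_1\|C\|_s$, with $K_1$ independent of the law.

Let $t_1=16$, $t_{l+1}=16t_l^2$ and $p_l=t_l^{-s}$. Then $p_{l+1}\le1/(4t_l)\le p_l/4$. In particular, $\sum_lp_l<1$ and $\sum_{l>n}p_l\le1/t_n$. Choose disjoint cells $I_1,\dots,I_N$ of lengths $p_1,\dots,p_N$, where $N=2^J$. Set $C=t_l$ on $I_l$ and $C=1$ elsewhere. Take $w_1=0$ and
$$w_l=\tfrac12t_l^{-1/2}(J2^i)^{-1/q}\qquad\text{for }2^{i-1}<l\le2^i,\quad1\le i\le J .$$
The function $\phi$ equal to $w_l/p_l$ on $I_l$ has $\|\phi\|_q\le1/2$. For finite $q$ this follows from $s(q-1)=q/2$, and for $q=\infty$ it is immediate. Also $|w|\le\int\phi\le1/2$.

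Lemma 1, with $b=0$ and a single nonzero weight, shows that $G_l>0$ for $l\ge2$. Applying it again with $d_1=0$ and $d_l=w_l^2/G_l^2$ gives
$$\sum_{l=2}^Nw_l^2/G_l\le(\epsilon+1/2)^2\le3. \tag{11}$$

For $n\le N$, modify the law by setting $(X,C)=(0,1)$ on the cells with $l>n$. The resulting total cost $W'$ satisfies $\mathbb EW'\le K_1(n+1)^{1/s}$. Couple the two executions using the same signs, uniforms and seed. They agree unless the modified execution launches a run in a modified cell. The decision to launch a run is independent of that run's uniform, and at most $W'$ runs are launched. The probability of disagreement is therefore at most $\mathbb EW'/t_n$. Hence
$$\sum_{l\le n}t_lG_l\le\mathbb EW'+\frac{\mathbb EW'}{t_n}\sum_{l\le n}t_l\le3\,\mathbb EW'\le12K_1n^{1/s}.$$
For $n=2^i$, the Cauchy–Schwarz inequality gives
$$\sum_{n/2<l\le n}\frac1{t_lG_l}\ge\frac{(n/2)^2}{12K_1n^{1/s}}=\frac{n^{2/q}}{48K_1}.$$
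Summing over $i$ shows that the left side of (11) is at least $J^{1-2/q}/(192K_1)$. This is impossible for large $J$. ∎

## 3 Applications to Multilevel Monte Carlo

### 3.1 Optimal total cost and completion time

We use the assumptions of WBG, Section 3. For each level $l\ge0$, independent copies of a variable $\Delta_l$ can be generated. Each takes $C_l=\lceil c_32^{\gamma l}\rceil$ sequential steps, and
$$\Big|\mu-\sum_{j\le l}\mathbb E\Delta_j\Big|\le c_12^{-\alpha l},\qquad\operatorname{Var}\Delta_l\le c_22^{-\beta l},\qquad0<\gamma<\beta\le2\alpha. \tag{12}$$
A scheduler now also chooses the level of each run. It must have MSE at most $\epsilon^2$ for every family satisfying (12). Implicit constants may depend on $\alpha,\beta,\gamma$ and the positive numbers $c_1,c_2,c_3$.

We call the processors *isolated* if each has its own runs and independent seed, and decides what to do and when to stop using only its own observations. The final estimate may be any function of all their records. Independent replication is a special case.

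**Theorem 4.** *For sufficiently small $\epsilon$ and all $m\ge1$:*

*(a) The minimax expected completion time is of order $\epsilon^{-2}/m+\epsilon^{-\gamma/\alpha}$, whether or not exact unbiasedness is required.*

*(b) For unbiased schedulers with isolated processors, it is of order $\epsilon^{-2}/m+\epsilon^{-2\gamma/\beta}$.*

*Both orders are attained with expected total cost $O(\epsilon^{-2})$.*

The estimators in the proof add a random tail to the estimator of Giles (2008). They belong to the general class of Vihola (2018, Theorem 7 and Example 11). Our contribution is their completion time analysis and the lower bounds.

*Proof.* For the upper bounds it suffices to obtain variance $O(\epsilon^2)$ and then rescale $\epsilon$.

*Upper bound in (a).* Put $\xi=(\beta+\gamma)/2$ and $L=\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil$. Draw one integer $H$ with
$$g_l:=\mathbb P(H\ge l)=2^{-\xi(l-L)_+}.$$
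For each $l\le H$, let $\bar\Delta_l$ be the average of $N_l=\lceil\epsilon^{-2}2^{-\xi(l\wedge L)}\rceil$ samples. Return $Z=\sum_{l\le H}\bar\Delta_l/g_l$.

By (12), $|\mathbb E\Delta_l|\lesssim2^{-\alpha l}$ for $l\ge1$, and $\sum_l\mathbb E|\Delta_l|<\infty$. Thus $Z$ is unbiased. We have $\gamma<\xi<\beta\le2\alpha$ and
$$\epsilon^{-2}2^{-\xi l}\le N_lg_l\le\epsilon^{-2}2^{-\xi l}+g_l .$$
It follows that
$$\mathbb E\operatorname{Var}(Z\mid H)=\sum_l\frac{\operatorname{Var}\Delta_l}{N_lg_l}\lesssim\epsilon^2,\qquad
\|\mathbb E[Z\mid H]-\mu\|_2\le\sum_{l>L}\frac{|\mathbb E\Delta_l|}{\sqrt{g_l}}\lesssim2^{-\alpha L}\le\epsilon .$$
Also $\mathbb EW=\sum_lN_lg_lC_l\lesssim\epsilon^{-2}+2^{\gamma L}\lesssim\epsilon^{-2}$ and $\mathbb ED=\mathbb EC_H\lesssim2^{\gamma L}\asymp\epsilon^{-\gamma/\alpha}$. Now apply (1).

*Upper bound in (b).* Use the same construction with $\alpha$ lowered to $\beta/2$, but take $N_l=1$ for $l>L$. The contribution of these levels to $\mathbb E\operatorname{Var}(Z\mid H)$ is $\sum_{l>L}\operatorname{Var}\Delta_l/g_l\lesssim2^{-\beta L}\le\epsilon^2$.

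One processor draws $H$ and computes all levels above $L$, in expected time $\sum_{l>L}g_lC_l\lesssim2^{\gamma L}\asymp\epsilon^{-2\gamma/\beta}$. The other samples form a deterministic list. Assigning them in advance, each to the least loaded processor, gives maximum load $\lesssim\epsilon^{-2}/m+C_L$.

*Lower bound in (a).* Families with $\Delta_l\equiv0$ for $l\ge1$ give the problem of Section 2 with $q=2$ and constant running time. Theorem 1 yields the term $\epsilon^{-2}/m$, for both (a) and (b).

Next, take the largest $l$ with $w:=c_12^{-\alpha l}\ge2\epsilon$. Consider the two families with $\Delta_l\equiv\pm w$ and all other levels zero. Their executions agree until a sample at level $l$ finishes. Their average MSE is thus at least $w^2$ times the probability that none finishes. Hence $\mathbb ET\ge\frac34C_l\asymp\epsilon^{-\gamma/\alpha}$.

*Lower bound in (b).* We use a sequential information inequality in the manner of Wolfowitz (1947). Take the largest $l$ with $\sigma:=\sqrt{c_2}\,2^{-\beta l/2}\ge2\epsilon$. Let $\Delta_l=\pm\sigma$ with probabilities $(1\pm\theta)/2$, and let all other levels vanish. This family satisfies (12) for small $\theta>0$, with $\mu=\theta\sigma$.

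Let $P_\theta$ be the law of the execution and $N$ the number of finished samples at level $l$. We claim that $\mathbb E_0N\ge2$, and may assume that this mean is finite. Wald's identity gives
$$\mathrm{KL}(P_0\|P_\theta)=-\tfrac12\log(1-\theta^2)\,\mathbb E_0N .$$
By unbiasedness and the Cauchy–Schwarz inequality,
$$\theta^2\sigma^2\le2(\mathbb E_0Z^2+\mathbb E_\theta Z^2)\int\big(\sqrt{dP_\theta}-\sqrt{dP_0}\big)^2\le2(2\epsilon^2+\theta^2\sigma^2)\,\mathrm{KL}(P_0\|P_\theta).$$
Dividing by $\theta^2$ and letting $\theta\to0$ gives $\sigma^2\le2\epsilon^2\mathbb E_0N$, which proves the claim.

Write $N=\sum_iN^{(i)}$, where $N^{(i)}$ counts the samples finished by processor $i$. These counts are independent. If $P_0(N=0)\le1/2$, then $\mathbb E_0\max_iN^{(i)}\ge1/2$. Otherwise,
$$\mathbb E_0\max_iN^{(i)}\ge\sum_i\mathbb E_0\big[N^{(i)};\,N^{(j)}=0\text{ for all }j\ne i\big]\ge P_0(N=0)\,\mathbb E_0N\ge1 .$$
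Since $T\ge C_l\max_iN^{(i)}$, we obtain $\mathbb E_0T\ge C_l/2\asymp\epsilon^{-2\gamma/\beta}$. ∎

For $(\alpha,\beta,\gamma)=(1,3/2,1)$, the unbiased method of WBG has completion time exponent $8/5$. The optimal unbiased exponent is $4/3$ with isolated processors and $1$ with coordination. For $(1,2,1)$, the exponent falls from $4/3$ to $1$ in either setting.

### 3.2 Remarks on practical implementation

- **Communication.** Before the final summation, the scheduler in (a) needs to share only the integer $H$. The remaining work can then be assigned in advance.
- **Required parameters.** Both schedulers use $\epsilon$ and the constants in (12). The unbiased estimator analyzed by WBG has the advantage that $\epsilon$ need not be chosen beforehand.

## 4 Applications to Markov Chain Monte Carlo

Let $(Y_t)$ and $(Y'_t)$ be coupled copies of a Markov chain with the same initial law. Let $C=\min\{t\ge1:Y_t=Y'_{t-1}\}$, and assume that $Y_t=Y'_{t-1}$ for all $t\ge C$. Assume also that $\mathbb Ef(Y_t)\to\pi(f)$. Counting a coupled transition as one step, the estimator of Glynn and Rhee (2014) and Jacob et al. (2020) has running time $C$ and output
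$$X=f(Y_0)+\sum_{t\ge1}\big(f(Y_t)-f(Y'_{t-1})\big)\mathbf 1\{C>t\}.$$

**Proposition 1.** *In each case below, Algorithm 2, rescaled by a bound on $\|X-\mu\|_q$ and run on sufficiently many processors, estimates $\pi(f)$ without bias, with variance at most $\epsilon^2$ and expected total cost $O(\epsilon^{-2})$.*

- *If $B:=\sup_t\|f(Y_t)\|_{q_0}<\infty$ for some $q_0>2$, and $\mathbb P(C>t)\lesssim e^{-t/\nu}$, then any $q\in[2,q_0)$ may be used, and*
$$\mathbb ET\le\frac q{q-1}\,\nu\log(1/\epsilon)+O(1).$$
- *If $f$ is bounded and $\mathbb EC^p<\infty$ for some $p\ge2$, then $q=p$ may be used, and $\mathbb ET=o(\epsilon^{-1/(p-1)})$.*

*Proof.* In the first case, the inequalities of Minkowski and Hölder give
$$\|X\|_q\le B+2B\sum_{t\ge1}\mathbb P(C>t)^{1/q-1/q_0}<\infty .$$
In the second, the absolute values of the terms of $X$ sum to at most $2\|f\|_\infty C\in L^p$. In both cases the series converges absolutely in $L^1$, so its expectation telescopes to $\pi(f)$. Apply Theorem 2. ∎

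The corresponding bounds from Theorem 2 of WBG are $2\nu\log(1/\epsilon)+O(1)$ and $o(\epsilon^{-2/p})$. For bounded $f$ and a geometric meeting time, the leading constant is therefore reduced by a factor arbitrarily close to two, with no change to the coupling.

## 5 Discussion

Theorem 1 identifies the effect of unbiasedness on both total cost and completion time when an algorithm is used as a black box. For polynomial tails, the threshold is the exponent $s$. Above it, unbiasedness costs only a constant factor. At or below it, no unbiased scheduler has uniformly bounded variance and expected time.

The lower bounds are minimax statements, so a method that exploits the internal structure of a particular simulation may do better. As in WBG, we count simulation steps and ignore communication and the final summation. We also optimize expected time, and our unbiased schedulers have no deterministic deadline when $C$ is unbounded. The exact size of the penalty for not knowing $F$, within the range left by Theorem 3, remains open.
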